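# The Generalized Proximal Point Algorithm Beyond its Relaxation Threshold: Convergence without a Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an $L$-cocoercive maximal monotone operator, Corman and Yuan proved an $O(1/n)$ bound on the squared residual of the generalized proximal point algorithm with proximal parameter $\lambda$ and relaxation factor $\gamma<2+2L/\lambda$. They observed that larger factors can work well, and left the rate in that range open. We study operators that are also $K$-cocoercive at a root, with $K>L$. The algorithm then converges weakly, with square-summable residuals, for $\gamma<2+2K/\lambda$. We show that between the two thresholds, square summability is the only restriction on how slowly the residuals decay. For every such $\gamma$ and every square-summable sequence, there is a convex function on $\mathbb R^{18}$, with Lipschitz gradient and a unique minimizer, which satisfies both assumptions and has a trajectory whose residuals dominate the sequence at every iteration. Arbitrarily slow decay along a subsequence already occurs in $\mathbb R^2$. We also show that, for fixed $\lambda,L,K$ and $\gamma$ slightly above the first threshold, the worst-case residual levels off at a height of exact order $\gamma-2-2L/\lambda$. For separable operators, in contrast, the squared residual is $O(1/n^2)$ for all $\gamma<2+2K/\lambda$, which explains the experiment of Corman and Yuan.

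**Key words:** Convex Optimization, Proximal Point Algorithm, Over-relaxation, Convergence Rate, Lower Bound

## 1 Introduction

Consider a maximal monotone operator $T$ on a real Hilbert space $\mathcal H$ and the inclusion

$$0\in T(v). \tag{1}$$

For $\lambda>0$, write $J_\lambda^T=(I+\lambda T)^{-1}$ for the resolvent and $T_\lambda=(I-J^T_\lambda)/\lambda$ for the Yosida approximation. The generalized proximal point algorithm (PPA) with relaxation factor $\gamma>0$ is

$$v_{n+1}=\gamma J_\lambda^T(v_n)+(1-\gamma)v_n=v_n-\gamma\lambda T_\lambda(v_n). \tag{2}$$

The choice $\gamma=1$ gives the classical PPA [15], and the range $\gamma\in(0,2)$ is treated in [8]. Since $T$ and $T_\lambda$ have the same roots, we measure accuracy by the *residual* $\|T_\lambda(v_n)\|$.

Corman and Yuan [6] showed that $\gamma$ may exceed $2$ when $T$ is cocoercive (firmly non-expansive, in their terminology).

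**Assumption 1** *There is $L\ge0$ such that $\langle t-t',u-u'\rangle\ge L\|t-t'\|^2$ whenever $t\in T(u)$ and $t'\in T(u')$.*

Put $\gamma_L=2+2L/\lambda$. For a root $v^*$ and $0<\gamma<\gamma_L$, their Theorem 5.1 gives

$$\|T_\lambda(v_n)\|^2\le\frac{\|v_0-v^*\|^2}{\lambda^2\gamma(\gamma_L-\gamma)(n+1)}. \tag{3}$$

At the end of their Section 5, they point out that (2) can work well for $\gamma>\gamma_L$, where they have no proof of a rate. Their evidence is the following example.

**Example 1** ([6]) *Take $T(x_1,x_2)=\big(x_1^3/(1+x_1^2),\,x_2^3/(1+|x_2|^3)\big)$, $\lambda=1$ and $v_0=(-2,-2)$. Here $L=8/9$, yet the experiments in [6, Figure 6] use factors as large as $\gamma=5.29$.*

Such factors are possible because convergence requires the cocoercivity inequality only when one of the two points is a root.

**Assumption 2** *There are a root $v^*$ and a constant $K>L$ such that $\langle t,u-v^*\rangle\ge K\|t\|^2$ whenever $t\in T(u)$.*

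Put $\gamma_K=2+2K/\lambda$. For $\gamma<\gamma_K$, the iterates converge weakly and the residuals are square summable. In Example 1, the best constant $K$ on the region $[-2,2]^2$ of iterates gives $\gamma_K=5.292\ldots$, which matches the experiment. The question is thus what remains of (3) in the window

$$\gamma_L<\gamma<\gamma_K. \tag{4}$$

Our purpose is to answer this question. Under Assumptions 1 and 2, for any parameters satisfying (4), we prove the following.

- If $T$ is separable, the squared residual is $O(1/n^2)$ (Theorem 3.1). A local form of the hypothesis suffices, and it covers Example 1.
- The worst-case value of $\|v_{n+1}-v_n\|/\|v_0-v^*\|$ is at least $(\gamma-\gamma_L)/(32\gamma_K)$ for every $n$. Its upper limit is at most $8(\gamma-\gamma_L)/(\gamma_K-\gamma)$ (Theorem 4.1).
- Every square-summable sequence is dominated, term by term, by the residuals of a trajectory for some smooth convex function on $\mathbb R^{18}$ with a unique minimizer (Theorem 6.3). This is the main result. Without uniqueness, a single function on $\mathbb R^9$ serves for all sequences of norm at most one (Theorem 5.4).
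- In $\mathbb R^2$, again for smooth convex functions with a unique minimizer, neither the estimate $o(1)$ for the last squared residual nor the estimate $o(1/n)$ for the best one can be improved (Theorem 6.4).

Here "smooth" means that the gradient is Lipschitz continuous. The functions depend on $\lambda,L,K,\gamma$. The factor $\gamma$ may be arbitrarily close to $\gamma_L$, and $K$ may be arbitrarily large. So $\gamma_L$ is the exact threshold for a last-iterate rate, however far the range of convergence extends beyond it.

We now discuss earlier work. For $\gamma\in(0,2)$, tight versions of (3) are studied in [11, 13]. If $T$ is a subdifferential and $\gamma<\gamma_L$, then (2) is gradient descent with a stable step on the Moreau envelope, and the squared residual is $O(1/n^2)$; see [16, 19] for sharp estimates of this kind. Assumption 2 is known as star-cocoercivity. The convergence and best-iterate estimates that it yields are standard; see [12, 14] in the language of demicontractive maps, and [9].

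The closest negative result that we know is due to Goujaud, Taylor and Dieuleveut [10]. They show that the last iterate of the subgradient method has no vanishing worst-case guarantee on convex functions with a quadratic upper bound. Their examples are nonsmooth and are built for a prescribed number of iterations. Ours are smooth, work arbitrarily close to the stability limit, and prescribe a lower bound along an entire infinite trajectory in a fixed dimension.

Our constructions use several known ideas. These are smooth convex interpolation [18, 2], the horseshoe [17] with its orbits obtained by the anti-integrable argument of [1], and the assembly of convex counterexamples scale by scale, as in [4]. The coupling of a period-two oscillation to a slow drift is familiar from gradient descent at the edge of stability [5, 7]. The main new step is that, for every $\gamma>\gamma_L$, such an oscillation can carry a chaotic system exactly within a convex problem. This system then controls the amplitude of the oscillation.

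Section 2 collects the tools. Sections 3 and 4 treat separable operators and worst-case bounds. Section 5 constructs trajectories with prescribed residuals, Section 6 makes the root unique, and Section 7 concludes.

## 2 Preliminaries

We use standard facts about monotone operators and conjugate functions from [3]. The norm of a square-summable sequence $a$ is written $\|a\|_2$.

### 2.1 Convergence

For a trajectory of (2), put

$$g_n=v_n-v_{n+1}=\gamma\lambda T_\lambda(v_n),\qquad \alpha=1-\frac{\gamma_L}{\gamma},\qquad \beta=\frac{\gamma_K}{\gamma}-1 .$$

The window (4) corresponds to $\alpha,\beta>0$. The next proposition is essentially known, and we include its short proof.

**Proposition 2.1** *Let Assumptions 1 and 2 hold and let $0<\gamma<\gamma_K$. Then*

$$\|v_{i+1}-v^*\|^2\le\|v_i-v^*\|^2-\beta\|g_i\|^2, \tag{5}$$

$$\|v_{i+1}-v_{j+1}\|^2\le\|v_i-v_j\|^2+\alpha\|g_i-g_j\|^2. \tag{6}$$

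*Moreover, $\sum_n\|g_n\|^2\le\|v_0-v^*\|^2/\beta$, and $(v_n)$ converges weakly to a root. If $T=\partial\theta$ for a closed proper convex function $\theta$, the gaps $\theta(J^T_\lambda(v_n))-\min\theta$ are summable.*

**Proof** Put $u_i=J_\lambda^T(v_i)$ and $t_i=T_\lambda(v_i)$. Then $t_i\in T(u_i)$ and $v_i=u_i+\lambda t_i$, so the assumptions give

$$2\langle g_i,v_i-v^*\rangle\ge\frac{\gamma_K}{\gamma}\|g_i\|^2,\qquad 2\langle g_i-g_j,v_i-v_j\rangle\ge\frac{\gamma_L}{\gamma}\|g_i-g_j\|^2 .$$

Expanding the squares yields (5) and (6), and summing (5) bounds $\sum\|g_n\|^2$.

The computation behind (6) also gives $\|v_{i+1}-v\|^2\le\|v_i-v\|^2+\alpha\|g_i\|^2$ for every root $v$. Hence $\|v_n-v\|$ converges. Since $T_\lambda(v_n)\to0$, all weak cluster points are roots, and Opial's lemma gives weak convergence.

Finally, $\theta(u_i)-\min\theta\le\langle t_i,u_i-v^*\rangle\le\langle t_i,v_i-v^*\rangle$. The last quantity is summable because

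$$2\langle g_i,v_i-v^*\rangle=\|v_i-v^*\|^2-\|v_{i+1}-v^*\|^2+\|g_i\|^2. \qquad\square$$

**Remark** Square summability implies $\|T_\lambda(v_n)\|\to0$ and $\min_{i\le n}\|T_\lambda(v_i)\|^2=o(1/n)$. If $\gamma\le\gamma_L$, then (6) with $j=i+1$ shows that the residual is nonincreasing. In that case (3) holds with $\gamma_K$ in place of $\gamma_L$, including at the endpoint $\gamma=\gamma_L$.

### 2.2 Reduction to gradient descent

Suppose that (4) holds. Fix a number $h$ with $2<h\le2\gamma/\gamma_L$, and put

$$\kappa=\frac{\gamma}{4\gamma_K}<\frac14 .$$

Let $\mathcal F_d$ be the class of convex functions $f:\mathbb R^d\to\mathbb R$ with $h$-Lipschitz gradient and $0\le f(v)\le\frac\kappa2\|v\|^2$. All our examples will be trajectories of

$$v_{n+1}=v_n-\nabla f(v_n),\qquad f\in\mathcal F_d. \tag{7}$$

**Proposition 2.2** *For each $f\in\mathcal F_d$ there is a closed proper convex function $\theta$, with the same minimizers as $f$ and with $\min\theta=0$, such that $T=\partial\theta$ satisfies Assumptions 1 and 2 with $v^*=0$, and $\gamma\lambda T_\lambda=\nabla f$. Thus (2) coincides with (7).*

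*If $h<2\gamma/\gamma_L$, then $L'=\gamma\lambda/h-\lambda$ is positive, $\theta$ has a $1/L'$-Lipschitz gradient, and $\theta(J_\lambda^T(v))\ge\frac{L'}2\|T_\lambda(v)\|^2$.*

**Proof** The conjugate $f^*$ is $1/h$-strongly convex, $f^*(0)=0$, and $f^*(p)\ge\|p\|^2/(2\kappa)$. Define

$$\psi(t)=\frac{f^*(\gamma\lambda t)}{\gamma\lambda}-\frac\lambda2\|t\|^2,\qquad\theta=\psi^*.$$

Then $\psi-\frac{L'}2\|\cdot\|^2$ is convex and $L'\ge L$, which gives Assumption 1. Also $\psi(0)=0$ and

$$\psi(t)\ge(2\gamma_K-\tfrac12)\lambda\|t\|^2\ge K\|t\|^2.$$

Hence $\theta\ge0=\theta(0)$. For $t\in\partial\theta(u)$ we obtain $\langle t,u\rangle=\theta(u)+\psi(t)\ge K\|t\|^2$, which is Assumption 2. Next,

$$t=T_\lambda(v)\iff v-\lambda t\in\partial\psi(t)\iff v\in\partial f^*(\gamma\lambda t)\iff\gamma\lambda t=\nabla f(v).$$

This also identifies the minimizers. If $h<2\gamma/\gamma_L$, then $L'>L\ge0$. So $\nabla\theta$ is $1/L'$-Lipschitz, and consequently $\theta(u)\ge\frac{L'}2\|\nabla\theta(u)\|^2$. □

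### 2.3 Interpolation

A *triple* $z=(v,g,\varphi)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ records a point, a gradient and a function value. For two triples, put

$$Q(z,z')=\varphi'-\varphi-\langle g,v'-v\rangle-\frac{\|g-g'\|^2}{2h}.$$

A set of triples is *admissible* if $Q(z,z')\ge0$ for all its members $z,z'$, and each member satisfies

$$\frac{\|g\|^2}{2h}\le\varphi\le\langle g,v\rangle-\frac{\|g\|^2}{2\kappa}. \tag{8}$$

A triple is *strict* if the first inequality in (8) is strict. An *orbit* is a finite or infinite sequence of triples with $v_{n+1}=v_n-g_n$. It is called strict if all its triples are strict.

Since $\kappa<1/4$, (8) implies

$$\|g\|\le\tfrac12\|v\|,\qquad\|v-g\|^2\le\|v\|^2-3\|g\|^2,\qquad0\le\varphi\le\|g\|\,\|v\|. \tag{9}$$

In particular, a strict triple satisfying (8) has $g\neq0$ and $v\ne0$. Admissibility, strictness and the orbit relation are preserved by the similarities $(v,g,\varphi)\mapsto(sUv,sUg,s^2\varphi)$, where $s>0$ and $U$ is orthogonal.

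The triples $(v,\nabla f(v),f(v))$ of any $f\in\mathcal F_d$ form an admissible set. Indeed, $Q\ge0$ is the usual inequality for smooth convex functions, and (8) follows from $f\ge0$ and $f^*\ge\|\cdot\|^2/(2\kappa)$. For the converse we adapt the conjugate construction of [18].

**Lemma 2.3** *Let $Z$ be a bounded admissible set, and let $G>0$ bound the norms of its gradients. There is $f\in\mathcal F_d$ with $\|\nabla f\|\le G$ such that $f(v)=\varphi$ and $\nabla f(v)=g$ for all $(v,g,\varphi)\in Z$. Furthermore:*

1. *If $Z$ is finite and its triples are strict, then $f(v)=\frac\kappa2\|v\|^2$ near $0$.*
2. *If $Z$ is a sequence of strict triples with $v_n\to0$, then $0$ is the only minimizer of $f$.*

**Proof** For $z\in Z$, put $F_z(p)=\langle v,p\rangle-\varphi+\|p-g\|^2/(2h)$. Define

$$F(p)=\max\Big\{\frac{\|p\|^2}{2\kappa},\ \sup_{z\in Z}F_z(p)\Big\}\quad\text{for }\|p\|\le G,$$

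and $F(p)=+\infty$ otherwise. This function is closed and $1/h$-strongly convex, and $F(0)=0$ by (8). Hence $f=F^*$ belongs to $\mathcal F_d$, and $\|\nabla f\|\le G$.

For $z,z'\in Z$ we have $F_{z'}(g)=\langle v,g\rangle-\varphi-Q(z,z')$. Together with (8), this gives $F(g)=\langle v,g\rangle-\varphi$. Since $F(p)\ge\langle v,p\rangle-\varphi$ for all $p$, it follows that $v\in\partial F(g)$. Therefore $\nabla f(v)=g$ and $f(v)=\varphi$.

For the remaining assertions, write

$$F_z(p)=-\Big(\varphi-\frac{\|g\|^2}{2h}\Big)+\Big\langle v-\frac gh,p\Big\rangle+\frac{\|p\|^2}{2h}.$$

If $z$ is strict, then $F_z$ is negative near $0$. In case 1 this gives $F(p)=\|p\|^2/(2\kappa)$ near $0$, which proves the claim. In case 2 we have $v_n-g_n/h\to0$ by (9). Treating finitely many indices separately, we obtain $F(p)=o(\|p\|)$. Thus $\arg\min f=\partial F(0)=\{0\}$. □

## 3 Case 1: Separable operators

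We begin with the situation of Example 1, in which a rate survives beyond $\gamma_L$. We translate the root to the origin.

**Theorem 3.1** *Let $T=T^1\times\dots\times T^d$, where each $T^j$ is maximal monotone on $\mathbb R$ and $0\in T^j(0)$. Suppose that*

$$|T^j_\lambda(s)|\le\frac{|s|}{\lambda+K}\qquad\text{for }|s|\le|v_0^j|,\quad j=1,\dots,d.$$

*This holds in particular under Assumption 2 with $v^*=0$. Then, for $0<\gamma<\gamma_K$,*

$$\|T_\lambda(v_n)\|\le\frac{\|v_0\|}{\lambda\min\{\gamma,\gamma_K-\gamma\}\,(n+1)}.$$

**Proof** Assumption 2, applied with all but one coordinate at the root, gives $sT_\lambda^j(s)\ge(\lambda+K)T_\lambda^j(s)^2$. This implies the stated hypothesis.

It suffices to prove the bound for $d=1$. Put $k=2\gamma/\gamma_K<2$. As long as $|v_n|\le|v_0|$, we have $g_nv_n\ge0$ and $|g_n|\le k|v_n|$. There are two possibilities.

- If $|g_n|\le|v_n|$, then $v_{n+1}$ lies between $0$ and $v_n$. Hence $|v_n|-|v_{n+1}|=|g_n|$, and $|g_{n+1}|\le|g_n|$ because $T_\lambda$ is nondecreasing.
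- If $|g_n|>|v_n|$, then $|v_{n+1}|=|g_n|-|v_n|$. Hence $|v_n|-|v_{n+1}|\ge(2/k-1)|g_n|=\beta|g_n|$, and $|g_{n+1}|\le k|v_{n+1}|\le(k-1)|g_n|\le|g_n|$.

By induction, both $|v_n|$ and $|g_n|$ are nonincreasing. Summation gives $\min\{1,\beta\}(n+1)|g_n|\le|v_0|$, which is the assertion. □

**Remark** In Example 1, let $u_0=1.2441\ldots$ solve $u+u^3/(1+u^2)=2$. For $0<|u|\le u_0$ we have $u/T^1(u)\ge1+u_0^{-2}=1.646\ldots$. For all $u\ne0$ we have $u/T^2(u)=u^{-2}+|u|>1.88$. So Theorem 3.1 applies with $K=1+u_0^{-2}$, and it gives an $O(1/n^2)$ squared residual for every

$$0<\gamma<4+2u_0^{-2}=5.292\ldots$$

At the endpoint, the first coordinate alternates between $-2$ and $2$.

## 4 Case 2: Worst-case bounds for general operators

Let $W_n$ be the supremum of

$$\frac{\|v_{n+1}-v_n\|}{\|v_0-v^*\|}=\frac{\gamma\lambda\|T_\lambda(v_n)\|}{\|v_0-v^*\|}$$

over all Hilbert spaces, all maximal monotone operators satisfying Assumptions 1 and 2, and all $v_0\ne v^*$. For $\gamma\le\gamma_L$ we have $W_n=O(n^{-1/2})$. Beyond $\gamma_L$, the sequence stays bounded away from zero.

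**Theorem 4.1** *If (4) holds, then*

$$\frac{\gamma-\gamma_L}{32\gamma_K}\le\inf_nW_n\le\limsup_{n\to\infty}W_n\le\frac{8(\gamma-\gamma_L)}{\gamma_K-\gamma}.$$

*The lower bound already holds for subdifferentials of convex functions on $\mathbb R^2$ with a unique minimizer.*

**Proof** *Upper bound.* Normalize $\|v_0-v^*\|=1$ and fix $\eta>0$. Put $m_0=1$ and $m_{k+1}=m_k+m_k^2$. Fix an integer $J\ge1/(\beta\eta)$, and let $n\ge m_J$. The sets

$$I_k=\{i:\ n+1-m_{k+1}\le i<n+1-m_k\},\qquad0\le k<J,$$

are disjoint. By Proposition 2.1, one of them satisfies $\sum_{i\in I_k}\|g_i\|^2\le\eta$.

Put $m=m_k$, and split $I_k$ into $m$ runs of $m$ consecutive indices. On one run, starting at $j$ say, the sum is at most $\eta/m$. By the Cauchy–Schwarz inequality, $\|v_{j+\ell}-v_j\|^2\le\eta$ for $1\le\ell\le m$.

Let $S=\sum_{i=n+1-m}^n\|g_i\|^2$ and $\Delta=(5\eta+4\alpha S)^{1/2}$. Iterating (6) and using $\alpha<1$, we get

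$$\|v_{n+1}-v_{n+1-\ell}\|^2\le\eta+\alpha\sum_{i=j}^{n-\ell}\|g_{i+\ell}-g_i\|^2\le\eta+4\alpha(\eta+S)\le\Delta^2\qquad(1\le\ell\le m).$$

The case $\ell=m$, together with (5), gives

$$\beta S\le\|v_{n+1-m}-v^*\|^2-\|v_{n+1}-v^*\|^2\le2\Delta.$$

Hence $\Delta^2\le5\eta+8\alpha\Delta/\beta$, so that $\Delta\le8\alpha/\beta+\sqrt{5\eta}$. The case $\ell=1$ gives $\|g_n\|\le\Delta$. Since $m_J$ does not depend on the trajectory and $\eta$ is arbitrary, the upper bound follows.

*Lower bound.* Take $h=2\gamma/\gamma_L$, so that $\alpha=1-2/h$. Put $s_0=\frac12-\frac\alpha4$ and $D=2/\kappa$. For $s\ge s_0$ and $0<|t|\le\alpha/4$, consider the triples

$$z(s,t)=\big((D-s,\,st),\ (t^2/2,\,t),\ st^2/2\big).$$

Direct computation gives

$$Q\big(z(s,t),z(s',t')\big)=\frac{(t-t')^2}{2h}\Big(hs'-1-\frac{(t+t')^2}4\Big),$$

$$\varphi-\frac{\|g\|^2}{2h}=\frac{t^2}{2h}\Big(hs-1-\frac{t^2}4\Big),\qquad\langle g,v\rangle-\varphi=\frac{t^2}\kappa .$$

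Since $hs_0>1+\alpha/2$ and $\|g\|^2\le2t^2$, these triples are strict and form an admissible set. The orbit relation reads

$$s_{i+1}=s_i+\frac{t_i^2}2,\qquad t_{i+1}=-\frac{1-s_i}{s_{i+1}}\,t_i .$$

Fix $n$. By continuity, we can choose $t_0>0$ such that $\max_{i\le n}|t_i|=\alpha/4$. We claim that $s_j\le\frac12-\frac\alpha8$ for $j\le n$. Suppose this holds up to an index $j<n$. Then $|t_{i+1}|\ge(1+\alpha/4)|t_i|$ for $i<j$, and so

$$s_{j+1}-s_0=\frac12\sum_{i\le j}t_i^2\le\frac{\alpha^2}{32}\Big(1+\frac2\alpha\Big)<\frac\alpha8 .$$

This proves the claim. Consequently $|t_i|$ increases for $i\le n$, and $\|g_n\|\ge|t_n|=\alpha/4$. Also $\|v_0\|\le D$. Lemma 2.3(1) and Proposition 2.2 now give $W_n\ge\alpha\kappa/8=(\gamma-\gamma_L)/(32\gamma_K)$. □

Theorem 4.1 uses a different operator for each $n$, and it produces only one late burst of the residual. It leaves open whether each fixed trajectory has a rate, and how often bursts can occur. The next two sections address these questions. From now on we assume (4) and fix $h$ with $2<h<2\gamma/\gamma_L$. All constants may depend on $\lambda,L,K,\gamma$.

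## 5 Case 3: One operator for all residual sequences

We first construct orbits whose amplitude rises and falls at will, without imposing the second inequality in (8). One extra coordinate will then enforce that inequality.

### 5.1 Oscillators and their lifts

An *oscillator* in $\mathbb R^m$ is a set $Z$ of triples $z=(y,p,\varphi)$ containing the zero triple, together with an *amplitude* $r:Z\to[0,\infty)$. We require constants $\mu\in(0,1]$ and $A\ge1$ such that, for all $z,z'\in Z$,

$$Q(z,z')\ge\mu\,|r(z)^2-r(z')^2|,\qquad r(z)\le\|p\|\le A\,r(z),\qquad\|y\|\le A\,r(z). \tag{10}$$

We will verify the first condition with the help of an elementary observation. If distinct nonzero amplitudes have logarithms at least $\delta_0>0$ apart, then any two amplitudes satisfy

$$|r^2-r'^2|\le\coth(\delta_0/2)\,(r-r')^2. \tag{11}$$

**Lemma 5.1** *For every oscillator in $\mathbb R^m$ there are a bounded admissible set $\widehat Z$ in $\mathbb R^{m+1}$ and a constant $A_1$ with the following property. Each orbit in the oscillator with amplitudes $r_n>0$ and $\sum r_n^2\le1$ gives a strict orbit of the same length in $\widehat Z$, with*

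$$1\le\|v_0\|\le A_1,\qquad r_n\le\|g_n\|\le A_1r_n .$$

*After a similarity, this orbit starts at any prescribed point of norm $\rho>0$ and satisfies*

$$\rho\,r_n/A_1\le\|g_n\|\le A_1\rho\,r_n. \tag{12}$$

**Proof** Put $\sigma=\mu/2$ and $D=(1+A^2)/(2\kappa\sigma)$. Let $\widehat Z$ consist of the triples

$$\hat z=(v,g,\hat\varphi)=\big((D+x,\,y),\ (\sigma r^2,\,p),\ \varphi+\sigma r^2x\big),$$

where $z=(y,p,\varphi)\in Z$, $r=r(z)\le1$ and $-1\le x\le0$. Then

$$Q(\hat z,\hat z')=Q(z,z')+\sigma(r'^2-r^2)x'-\frac{\sigma^2(r^2-r'^2)^2}{2h}\ge\frac\mu4|r^2-r'^2|.$$

In the same way,

$$\hat\varphi-\frac{\|g\|^2}{2h}=Q(0,z)+\sigma r^2x-\frac{\sigma^2r^4}{2h}\ge\frac\mu4r^2 .$$

Since $Q(z,0)\ge0$, we have $\langle p,y\rangle\ge\varphi$. Therefore

$$\langle g,v\rangle-\hat\varphi=\sigma Dr^2+\langle p,y\rangle-\varphi\ge\frac{(1+A^2)r^2}{2\kappa}\ge\frac{\|g\|^2}{2\kappa}.$$

Thus $\widehat Z$ is admissible, and its triples with $r>0$ are strict. It is bounded by (9) and (10).

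An orbit in $Z$ is lifted by taking $x_n=-\sigma\sum_{i<n}r_i^2$, which lies in $[-1,0]$. The stated bounds hold with $A_1=D+A$. □

### 5.2 A map close to the identity with adjustable amplitude

For $w\in\mathbb R^4$, let $r(w)$ denote the norm of the first two coordinates of $w$.

**Lemma 5.2** *For every $\delta>0$ there are a $\delta$-Lipschitz map $E:\mathbb R^4\to\mathbb R^4$ with $E(0)=0$, a set $\Omega\subset\mathbb R^4$ containing $0$, and a constant $A_0$, such that:*

1. *For $w,w'\in\Omega$, we have $\|w\|\le11\,r(w)$ and $\|w\|+\|w'\|\le11\|w+w'\|$.*
2. *The numbers $\log r(w)$, for $w\in\Omega\setminus\{0\}$, lie in finitely many cosets of $\mathbb Z$.*
3. *For every nonzero, nonnegative, square-summable sequence $a$, there are $w_n\in\Omega\setminus\{0\}$ with*

$$w_{n+1}=w_n+E(w_n),\qquad r(w_n)\ge a_n,\qquad\sum_nr(w_n)^2\le A_0^2\|a\|_2^2 .$$

**Proof** *Step 1: a flow that follows any sequence of signs.* Choose smooth, nonnegative, $1$-periodic functions $\chi_1,\chi_2$, each with integral $1$ over a period. Let their supports modulo $1$ lie in $(0,\frac12)$ and $(\frac12,1)$, respectively. Choose smooth functions $V,c:\mathbb R\to\mathbb R$ such that

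$$V(\xi)=6(\xi-2\omega),\quad c(\xi)=\omega\qquad\text{whenever }|\xi-2\omega|\le1,\ \omega=\pm1 .$$

Consider the system

$$\dot\tau=1,\qquad\dot r=\chi_1(\tau)c(\xi)\,r,\qquad(\dot\xi,\dot\eta)=\chi_1(\tau)\big(0,-V(\xi)\big)+\frac\pi2\chi_2(\tau)(-\eta,\xi), \tag{13}$$

with $\tau(0)=0$. During one period, $(\xi,\eta)$ undergoes a shear and then a quarter turn. It is thereby mapped to $(V(\xi)-\eta,\xi)$, while $r$ is multiplied by $e^{c(\xi)}$.

Given signs $(\omega_k)_{k\ge0}$, consider the equations

$$\xi_k=2\omega_k+\frac{\xi_{k-1}+\xi_{k+1}}6\quad(k\ge0),\qquad\xi_{-1}=0 .$$

The right-hand side is a contraction of the ball of radius $3$ in $\ell^\infty$. Its fixed point satisfies $|\xi_k-2\omega_k|\le1$, and hence $\xi_{k+1}=V(\xi_k)-\xi_{k-1}$.

Start (13) from $(\xi,\eta)=(\xi_0,0)$ and $r=e^{\ell_0}$, with $\ell_0\in\mathbb Z$. At time $k$ we then have $(\xi,\eta)=(\xi_k,\xi_{k-1})$. During the next shear, $\eta$ moves monotonically from $\xi_{k-1}$ to $-\xi_{k+1}$. Thus $\xi^2+\eta^2\le18$ at all times. Moreover, with $\ell_{k+1}=\ell_k+\omega_k$,

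$$\log r(k+s)=\ell_k+\omega_k\int_0^s\chi_1\qquad(0\le s\le1). \tag{14}$$

*Step 2: the map $E$.* Introduce the coordinates

$$w=r\,(\cos2\pi\tau,\ \sin2\pi\tau,\ 6+\xi,\ \eta).$$

They turn (13) into a smooth autonomous vector field on $\{w:r(w)>0\}$, positively homogeneous of degree one. Multiply this field by a smooth, compactly supported function of $(\xi,\eta)$ that equals $1$ on the disc of radius $5$, and extend it by zero. The result is homogeneous of degree one and smooth on $\mathbb R^4\setminus\{0\}$. It is therefore globally Lipschitz, with some constant $\Lambda$.

Write its time-$1/N$ map as $I+E$. Then $E(0)=0$, and Gronwall's inequality shows that $E$ is $(e^{\Lambda/N}-1)$-Lipschitz. Fix an integer $N$ for which this constant is at most $\delta$.

Let $\Omega$ consist of $0$ and all points $w(n/N)$, $n\ge0$, on the solutions from Step 1. These solutions are unaffected by the cutoff. Along them, $\|w\|\le11r$ and the third coordinate of $w$ is at least $r$. This proves assertion 1. Assertion 2 follows from (14).

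*Step 3: the choice of signs.* Put

$$b_j=\max_{jN\le n<(j+1)N}a_n,\qquad B_k=\sup_{j\ge0}e^{-|k-j|}b_j>0 .$$

Then $|\log B_{k+1}-\log B_k|\le1$, and

$$\sum_kB_k^2\le\sum_{j,k}e^{-2|k-j|}b_j^2\le2\|a\|_2^2.$$

Let $\ell_k$ be the least integer that has the parity of $k$ and is at least $1+\log B_k$. Minimality gives $\ell_{k+1}\le\ell_k+1$ and $\ell_k\le\ell_{k+1}+1$. By parity, $\omega_k=\ell_{k+1}-\ell_k$ equals $\pm1$.

For the corresponding solution, (14) gives $B_k\le r\le e^4B_k$ on $[k,k+1]$. So $w_n=w(n/N)$ satisfies assertion 3 with $A_0^2=2e^8N$. □

### 5.3 Embedding the map in a convex problem

The map $E$ need not be monotone or a gradient. We overcome both obstacles by keeping two copies of $w$, one of which changes sign at each step. This is where $h>2$, and hence $\gamma>\gamma_L$, is essential.

**Lemma 5.3** *There are an oscillator in $\mathbb R^8$ and a constant $A_0$ with the following property. For every nonzero, nonnegative, square-summable sequence $a$, the oscillator contains an infinite orbit with positive amplitudes $r_n\ge a_n$ and $\|r\|_2\le A_0\|a\|_2$.*

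**Proof** Since $h>2$, we can choose $\delta\in(0,1)$ such that

$$c_0=1-61\delta-\frac{(2+16\delta)^2}{2h}>0 .$$

Take $E$ and $\Omega$ from Lemma 5.2. For $w\in\Omega$ and $s=\pm1$, define a triple of amplitude $r(w)$ by

$$y=(sw,\ w),\qquad p=\big(s(2w+E(w)),\ -E(w)\big),\qquad\varphi=\|w\|^2 .$$

Then $y-p=\big(-s(w+E(w)),\ w+E(w)\big)$. So the sequences in Lemma 5.2(3), taken with $s_n=(-1)^n$, give the required orbits. The last two conditions in (10) hold with $A=44$.

It remains to check the first condition. Take two triples and put $\Delta=\|sw-s'w'\|$. Since $\langle p,y\rangle=2\|w\|^2$, we have

$$\varphi'-\varphi-\langle p,y'-y\rangle=\Delta^2+(1-ss')\langle E(w),w'\rangle .$$

If $s=s'$, the last term vanishes and $\|p-p'\|\le(2+\sqrt2\,\delta)\Delta$.

If $s\ne s'$, then $\|w\|+\|w'\|\le11\Delta$. The last term then has absolute value at most $2\delta\|w\|\|w'\|\le61\delta\Delta^2$, and $\|p-p'\|\le(2+11\sqrt2\,\delta)\Delta$.

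In both cases,

$$Q(z,z')\ge c_0\Delta^2\ge c_0\big(r(w)-r(w')\big)^2 .$$

Lemma 5.2(2) and (11) complete the proof. □

**Theorem 5.4** *Let (4) hold. There are a constant $C$ and a convex function $\theta:\mathbb R^9\to\mathbb R$ with Lipschitz gradient, such that $T=\nabla\theta$ satisfies Assumptions 1 and 2 with $v^*=0$ and has the following property. For every nonnegative sequence $a$ with $\|a\|_2\le1$, some starting point with $\|v_0\|\le C$ gives*

$$\|T_\lambda(v_n)\|\ge a_n\qquad\text{for all }n\ge0 .$$

**Proof** We may assume $a\neq0$. Let $\widehat Z$ be the lift of the oscillator in Lemma 5.3. Applying Lemmas 5.3 and 5.1 to $a/A_0$, we find an orbit in $\widehat Z$ with $\|v_0\|\le A_1$ and $\|g_n\|\ge a_n/A_0$.

The set $\widehat Z$ does not depend on $a$. Rescale it by the factor $\gamma\lambda A_0$, interpolate it by Lemma 2.3, and apply Proposition 2.2. □

**Remark** No such function can have a unique minimizer. Otherwise $\|v_n\|$ would decrease to zero for every $v_0$, and Dini's theorem would make this convergence uniform on the ball $\|v_0\|\le C$. In finite dimension, uniqueness of the root therefore forces the operator to depend on the sequence.

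## 6 Case 4: Operators with a unique root

To make the root unique, we join finite orbits at smaller and smaller scales.

### 6.1 Joining orbits

A *block* is a finite, strict, admissible orbit $z_0,\dots,z_{M-1}$ whose endpoint $v_M=v_{M-1}-g_{M-1}$ satisfies $0<\|v_M\|\le\frac12\|v_0\|$ and

$$Q\big(z_i,(u,0,0)\big)>0\qquad\text{for }0\le i<M\text{ and }\|u\|\le\|v_M\|. \tag{15}$$

Condition (15) leaves room for the function to be almost flat on the ball that the orbit has reached.

**Lemma 6.1** *Every finite, strict, admissible orbit with $\|g_i\|\le G$ can be prolonged to a block with $\|g_i\|\le G$, after lowering its function values by a common constant.*

**Proof** Interpolate the orbit by Lemma 2.3(1), and continue it by (7). The interpolant $f$ has the unique minimizer $0$. By (9), the points $v_n$ are nonzero and bounded, and $g_n\to0$. Hence $v_n\to0$. All the triples are strict, because $v_n-g_n/h\ne0$ and

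$$f(v_n)-\frac{\|g_n\|^2}{2h}\ge f(v_n-g_n/h)>0.$$

From some index $n_0$ on, we have $g_n=\kappa v_n$ and $\varphi_n=\frac\kappa2\|v_n\|^2$.

For $M>n_0$, put $s_*=\|v_{M-1}\|$, so that $\|v_M\|=(1-\kappa)s_*$. Lower all values by $c=\frac12\kappa(1-\kappa)s_*^2$. This preserves $Q$ between the triples, as well as the second inequality in (8). In terms of the original values, it remains to show that, for $i<M$,

$$\varphi_i-\frac{\|g_i\|^2}{2h}>c,\qquad c+\langle g_i,v_i\rangle-\varphi_i-\frac{\|g_i\|^2}{2h}-\|g_i\|\,\|v_M\|>0. \tag{16}$$

For the finitely many $i<n_0$, both inequalities hold when $M$ is large. This follows from strictness, (8) and $\kappa<h$, because $c$ and $\|v_M\|$ tend to zero.

For $n_0\le i<M$, put $s=\|v_i\|\ge s_*$. The first inequality reads $\frac\kappa2(1-\kappa/h)s^2>c$, which holds because $h>1$. The left side of the second equals

$$c+\frac\kappa2\Big(1-\frac\kappa h\Big)s^2-\kappa(1-\kappa)ss_*>\frac{\kappa(1-\kappa)}2(s-s_*)^2\ge0 .$$

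Finally, $\|v_M\|\le\frac12\|v_0\|$ for large $M$. □

A *chain* is a sequence of blocks whose union is admissible, each block starting at the endpoint of the previous one. Its *length* is the total number of its triples.

**Lemma 6.2** *Every finite chain has a tolerance $\varepsilon>0$ such that any block which starts at its endpoint and satisfies $\|g_i\|\le\varepsilon$ can be appended to it. Every infinite chain is a trajectory of (7) for some $f\in\mathcal F_d$ whose only minimizer is $0$.*

**Proof** Let $\rho$ be the norm of the endpoint of a finite chain. For each of its finitely many triples $z$, both $Q(z,(u,0,0))$ and $Q((u,0,0),z)$ are positive on the compact ball $\|u\|\le\rho$. The first is positive by (15), and the second by strictness.

By (9), each triple $(v,g,\varphi)$ of a new block satisfies $\|v\|\le\rho$, $\|g\|\le\varepsilon$ and $0\le\varphi\le\rho\varepsilon$. Uniform continuity of $Q$ on bounded sets gives the first assertion.

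In an infinite chain, the norm is nonincreasing and is at least halved by each block. Thus $v_n\to0$, and Lemma 2.3(2) applies. □

### 6.2 Lower bounds along one trajectory

We have no control over the time that a block needs to finish. We therefore run two chains in orthogonal subspaces. One keeps the residual above the prescribed sequence while the other moves to its next scale.

**Theorem 6.3** *Let (4) hold. There is a constant $C=C(\lambda,L,K,\gamma)$ with the following property. For every nonzero, nonnegative, square-summable sequence $a$, there are a convex function $\theta:\mathbb R^{18}\to\mathbb R$ with Lipschitz gradient and unique minimizer $0$, and a point $v_0$ with $\|v_0\|\le C\|a\|_2$, such that $T=\nabla\theta$ satisfies Assumptions 1 and 2 and the trajectory of (2) satisfies*

$$\|T_\lambda(v_n)\|\ge a_n,\qquad\theta(J^T_\lambda(v_n))-\min\theta\ge a_n^2\qquad\text{for all }n\ge0 .$$

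**Proof** Replacing $a_n$ by $a_n+2^{-n}\|a\|_2$, we may assume that every $a_n$ is positive. By Proposition 2.2, after multiplying $a$ by a constant, it suffices to find $f\in\mathcal F_{18}$ with a unique minimizer and a trajectory of (7) with $\|g_n\|\ge a_n$ and $\|v_0\|\le C\|a\|_2$.

*Step 1: one block.* Put $C_1=A_0A_1^2$, with the constants of Lemmas 5.3 and 5.1. Let $b\neq0$ be nonnegative and finitely supported, and consider a point of $\mathbb R^9$ of norm $\rho\ge C_1\|b\|_2$. We claim that some block starts at this point, extends beyond the support of $b$, and satisfies

$$b_n\le\|g_n\|\le C_1\|b\|_2 . \tag{17}$$

Indeed, apply Lemma 5.3 to $A_1b/\rho$. The resulting amplitudes satisfy $\|r\|_2\le A_0A_1\|b\|_2/\rho\le1$. So (12) gives an orbit satisfying (17). Truncate it beyond the support of $b$ and apply Lemma 6.1.

*Step 2: two chains.* We build two chains in $\mathbb R^9$, numbered $0$ and $1$. Initially each is empty, its endpoint is a point of norm $C_1\|a\|_2$, and its tolerance is $+\infty$.

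Say that a chain with endpoint norm $\rho$ and tolerance $\varepsilon$ is *ready at time $N$* if its length is at most $N$ and

$$C_1\Big(\sum_{n\ge N}a_n^2\Big)^{1/2}\le\min\{\rho,\varepsilon\}.$$

Every finite chain is ready at all sufficiently large times. The two empty chains are ready at times $N_0=0$ and $N_1=1$.

At stage $k\ge0$, the times $N_k<N_{k+1}$ have been chosen. Chain $k\bmod2$ is ready at time $N_k$, and the other chain is ready at time $N_{k+1}$. Let $M$ be the length of chain $k\bmod2$, and put

$$b_i=\begin{cases}a_{M+i}&\text{if }N_k\le M+i<N_{k+1},\\0&\text{otherwise.}\end{cases}$$

By readiness, Step 1 and Lemma 6.2 let us append a block satisfying (17) to this chain. Its gradient at time $n$ then has norm at least $a_n$ for $N_k\le n<N_{k+1}$. Choose $N_{k+2}>N_{k+1}$ at which the extended chain is ready. This completes stage $k$.

*Step 3: the function.* Both chains become infinite. By Lemma 6.2, they are trajectories for functions $f_0,f_1\in\mathcal F_9$, each with unique minimizer $0$. The function

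$$f(v',v'')=f_0(v')+f_1(v'')$$

belongs to $\mathcal F_{18}$ and has a unique minimizer. The two chains together form a trajectory for $f$, with $\|v_0\|=\sqrt2\,C_1\|a\|_2$. Every $n$ lies in one of the intervals $[N_k,N_{k+1})$, so $\|g_n\|\ge a_n$ for all $n$. □

Proposition 2.1 and Theorem 6.3 together give an exact description. Under Assumptions 1 and 2 and in the window (4), a nonnegative sequence is dominated by the residuals of some trajectory if and only if it is square summable. It is dominated by the objective gaps of some convex problem if and only if it is summable. For instance, the residual can be at least $1/j$ at iteration $2^j$ for all $j\geq1$, while also staying above $1/(\sqrt n\log n)$ for all $n\ge2$.

If lower bounds are required only along subsequences, two dimensions suffice. By Theorem 3.1, one does not.

**Theorem 6.4** *Let (4) hold, and let $(\epsilon_n)$ be a positive sequence tending to zero. There are a convex function $\theta:\mathbb R^2\to\mathbb R$ with Lipschitz gradient and a unique minimizer, and a starting point, such that $T=\nabla\theta$ satisfies Assumptions 1 and 2 and each of the inequalities*

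$$\|T_\lambda(v_n)\|^2\ge\epsilon_n,\qquad\min_{i\le n}\|T_\lambda(v_i)\|^2\ge\frac{\epsilon_n}{n+1}$$

*holds for infinitely many $n$.*

**Proof** Since $(\epsilon_n)$ is arbitrary, we may work with $g_n$ in place of $T_\lambda(v_n)$.

For $2\le h_0<h$ and $q>1$, consider the triples $(y,h_0y,h_0y^2/2)$ with $y=0$ or $|y|\in q^{\mathbb Z}$, and put $r=|y|$. Here

$$Q(z,z')=\frac{h_0}2\Big(1-\frac{h_0}h\Big)(y-y')^2.$$

By (11), these triples form an oscillator in $\mathbb R$. Its orbits satisfy $y_{i+1}=(1-h_0)y_i$. We use two such oscillators, with a common constant $A_1$ in Lemma 5.1.

Suppose that a chain in $\mathbb R^2$ has length $M$, endpoint norm $\rho$ and tolerance $\varepsilon$. By Lemmas 5.1, 6.1 and 6.2, we can extend it in either of the following ways.

- *A late burst.* Use a fixed $h_0\in(2,h)$ and $q=h_0-1$. Take the orbit with $r_i=q^{i-N-j}$ for $0\le i\le N$. Fix $j$ so large that $\sum r_i^2\le1$ for every $N$ and $A_1\rho q^{-j}\le\varepsilon$. By (12), $\|g_{M+N}\|\ge\rho q^{-j}/A_1$. This bound does not depend on $N$, so a large $N$ gives $\|g_{M+N}\|^2\ge\epsilon_{M+N}$.
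- *A long plateau.* Use $h_0=2$ and $q=2$. Take the orbit with $r_i=2^{-j}$ for $0\le i<4^j$. For large $j$, the number $A_1\rho2^{-j}$ is smaller than $\varepsilon$ and than the norms of all earlier gradients. With $n=M+4^j-1$, (12) gives $(n+1)\min_{i\le n}\|g_i\|^2\ge\rho^2/A_1^2$. This exceeds $\epsilon_n$ when $j$ is large.

Start at any nonzero point and alternate the two extensions. Lemma 6.2 and Proposition 2.2 complete the proof. □

**Remark** The functions in Theorems 6.3 and 6.4 cannot in general be taken twice continuously differentiable near the minimizer. For such a function, Assumption 2 gives $\nabla^2\theta(0)\preceq K^{-1}I$. The Jacobian of $I-\gamma\lambda T_\lambda$ is then symmetric, with spectrum in $[-1,1]$, near $0$. The residual is therefore eventually nonincreasing, and its square is $o(1/n)$.

**Remark** The lower bounds carry over to the two special settings considered in [6].

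- **Operator splitting.** With $A=T$ and $B=0$, the scheme $v_{n+1}=v_n+\gamma\big(J_\lambda^A(2J_\lambda^B-I)v_n-J_\lambda^Bv_n\big)$ reduces to (2).
- **Convex optimization.** In the model $\min_x f(x)+g(Mx)$, take the strongly convex function $f=\theta^*$, the matrix $M=-I$, and the indicator function $g$ of $\{0\}$. The generalized alternating direction method [6, (18)], started with $y_0=0$ and multiplier $v_0$, has multipliers $v_n$ and primal iterates $x_{n+1}=T_\lambda(v_n)$. The distance of these primal iterates from the solution can thus dominate any square-summable sequence.

## 7 Conclusions

Under cocoercivity at a root, the generalized PPA has two thresholds. Convergence is guaranteed for $\gamma<2+2K/\lambda$, but a last-iterate rate is guaranteed only for $\gamma\le2+2L/\lambda$. Between them, the residuals can dominate any square-summable sequence, even for smooth convex minimization in a fixed dimension with a unique solution. The good behavior observed in [6] is explained by separability, which gives an $O(1/n^2)$ squared residual throughout this range.

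Dimension two is the least in which a rate can fail. We have not determined the least dimension in which Theorem 6.3 holds, nor the exact constants in Theorem 4.1.

## References

[1] S. Aubry and G. Abramovici, *Chaotic trajectories in the standard map. The concept of anti-integrability*, Physica D, 43 (1990), pp. 199–219.

[2] D. Azagra and C. Mudarra, *An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces*, J. Math. Anal. Appl., 446 (2017), pp. 1167–1182.

[3] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553–603.

[5] J. M. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar, *Gradient descent on neural networks typically occurs at the edge of stability*, ICLR, 2021.

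[6] E. Corman and X. Yuan, *A generalized proximal point algorithm and its convergence rate*, SIAM J. Optim., 24 (2014), pp. 1614–1638. Numbering refers to the preprint of July 4, 2013.

[7] A. Damian, E. Nichani and J. D. Lee, *Self-stabilization: the implicit bias of gradient descent at the edge of stability*, ICLR, 2023.

[8] J. Eckstein and D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program., 55 (1992), pp. 293–318.

[9] E. Gorbunov, N. Loizou and G. Gidel, *Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity*, AISTATS, 2022.

[10] B. Goujaud, A. Taylor and A. Dieuleveut, *Optimal first-order methods for convex functions with a quadratic upper bound*, arXiv:2205.15033, 2022.

[11] G. Gu and J. Yang, *Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems*, SIAM J. Optim., 30 (2020), pp. 1905–1921.

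[12] T. L. Hicks and J. D. Kubicek, *On the Mann iteration process in a Hilbert space*, J. Math. Anal. Appl., 59 (1977), pp. 498–504.

[13] F. Lieder, Projection Based Methods for Conic Programming: Optimal First Order Complexity and Norm Constrained Quasi Newton Methods, PhD thesis, Heinrich-Heine-Universität Düsseldorf, 2018.

[14] Ş. Măruşter, *The solution by iteration of nonlinear equations in Hilbert spaces*, Proc. Amer. Math. Soc., 63 (1977), pp. 69–73.

[15] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

[16] T. Rotaru, F. Glineur and P. Patrinos, *Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions*, arXiv:2406.17506, 2024.

[17] S. Smale, *Differentiable dynamical systems*, Bull. Amer. Math. Soc., 73 (1967), pp. 747–817.

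[18] A. B. Taylor, J. M. Hendrickx and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.

[19] B. Wang, S. Ma, J. Yang and D. Zhou, *Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum*, arXiv:2410.08890, 2024.
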